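\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}

\title{The Gain of Coding Across Files in Heterogeneous Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider many independent files, each with its own size and its own bound on the probability of loss, stored on one set of unreliable nodes. The allocation approach encodes each file separately with an MDS code. We ask how much can be saved by an arbitrary, possibly nonlinear, code that mixes the files and meets the same bounds. If the nodes fail independently, with arbitrary probabilities and prices, the cost drops by a factor of at most $3+\sqrt5<5.24$, and the factor can approach $2$. If the vertices of a hierarchy of depth $d$ (nodes, racks, sites) fail independently, the total storage drops by a factor of at most $2^{O(d)}$, whatever the numbers of nodes and files. If failure domains may overlap, the worst-case factor for total storage on $n$ nodes is $\Theta(\log n)$. In the first two models, separate coding also matches the load of every individual node up to such factors, provided the loss bounds are doubled. The proofs turn log-odds allocations and a constrained Chernoff relaxation into converse bounds.
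\end{abstract}

\section{Introduction}

A storage system holds many files, and some of them must be protected better than others. The theory of storage allocations treats one file at a time, for which MDS coding is optimal. Our question is whether this theory remains a good guide when files may be coded together.

There are $n$ nodes. A random subset $S\subseteq[n]$ survives, and we write $\mu$ for its law. The files $U_1,\dots,U_k$ are independent, with entropies $m_j=H(U_j)>0$. A \emph{code} is any collection of node contents $W_1,\dots,W_n$, jointly distributed with the files. All alphabets are finite, and $S$ is independent of the files and contents. Node $i$ has \emph{load} $s_i=H(W_i)$ and price $c_i>0$, so the code costs
\[
J=\sum_{i=1}^n c_is_i .
\]
With \emph{unit prices}, $c_i=1$, this is the total storage.

Let $W_S=(W_i)_{i\in S}$. File $j$ is recovered on the family
\[
A_j=\{S:\ H(U_j\mid W_S)=0\}.
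\]
This is an up-set, meaning that it is closed under taking supersets. The code \emph{meets the targets} $\epsilon_1,\dots,\epsilon_k\in[0,1)$ if $\mu(A_j)\ge1-\epsilon_j$ for every $j$.

We study three failure models.

\emph{Independent nodes.} Node $i$ survives with probability $p_i\in(0,1)$, independently of the others. This is the heterogeneous model of Ntranos, Caire and Dimakis \cite{NCD}.

\emph{Hierarchies of depth $d$.} The nodes are the leaves of a rooted tree and lie at distance at most $d$ from its root $\rho$. Each vertex $u\ne\rho$ is up with probability $p_u\in(0,1)$, independently, and the root is always up. A vertex is \emph{alive} if it and all its ancestors are up, and $S$ is the set of alive leaves. Depth one is the previous model. Depth two describes nodes in racks.

\emph{Overlapping domains.} Arbitrary subsets of the nodes, called domains, fail independently, as in the shock model of \cite{MO}. A node survives if none of its domains fails.

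Our goal is to determine, in each model, how far the cost of a code can fall below that of the best separate allocations.

\section{Optimization Problem}

Write $x(S)=\sum_{i\in S}x_i$. Suppose that a finely divisible file is MDS coded and that node $i$ holds $x_i$ times the file size. The file is then recovered when $x(S)\ge1$. The least cost per unit of data is the value of
\[
Q1:\quad T^*(\epsilon)=\min\{c\cdot x:\ x\ge0,\ \PP[x(S)<1]\le\epsilon\}.
\]
Separate coding costs $\sum_jm_jT^*(\epsilon_j)$. The \emph{gain} of a code that meets the targets is
\[
\frac1J\sum_{j=1}^km_jT^*(\epsilon_j).
\]
We also use the expected-shortfall relaxation familiar from risk optimization \cite{RU},
\[
Q2:\quad \tau(\epsilon)=\min\{c\cdot x:\ x\ge0,\ \EE(1-x(S))_+\le\epsilon\}.
\]
Clearly $\tau(\epsilon)\le T^*(\epsilon)$.

The tradeoff in $Q1$ was studied for identical nodes in \cite{LDH}. For independent heterogeneous nodes, \cite{NCD} introduced a Chernoff relaxation and an allocation proportional to the log-odds $\ln(p_i/(1-p_i))$. The authors of \cite{DDDMS} gave an additive approximation scheme for the recovery probability when the $p_i$ are bounded away from zero. Several classes of data, each encoded separately, are treated in \cite{RNAT}.

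The closest converse results come from priority encoding transmission \cite{PET} and symmetrical multilevel diversity coding \cite{RYH,YZ}. There each file must be recoverable from every set of a given cardinality, and separate coding is exactly optimal. It is not optimal for general recovery families \cite{Yeung,MTD,LWW}, or when repair is constrained \cite{TL}. In our problem only the probabilities of the families $A_j$ are prescribed. A code may choose a different, highly asymmetric family for each file, and these families need not be nested.

\subsection{Main Results}

\begin{theorem}\label{thm:ind}
For independent nodes with arbitrary prices, every code that meets the targets has gain at most $3+\sqrt5$. The gain can be arbitrarily close to $2$, even for identical nodes.
\end{theorem}

\begin{theorem}\label{thm:tree}
For a hierarchy of depth $d$ with arbitrary prices, every code that meets the targets satisfies
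\[
\sum_jm_j\tau(\epsilon_j)\le C_dJ,\qquad C_d=4608\cdot576^d .
\]
With unit prices, its gain is at most $4C_d$.
\end{theorem}

\begin{theorem}\label{thm:gen}
Let the prices be unit. For every law $\mu$, every code that meets the targets satisfies
\[
\sum_jm_j\tau(\epsilon_j)\le(1+\ln n)J
\]
and has gain at most $3.39\ln n+4.39$. Conversely, for every large $n$ there are overlapping domains, targets, and a binary linear code meeting them with
\[
\sum_jm_j\tau(\epsilon_j)\ge\bigl(\ln n-O((\ln\ln n)^2)\bigr)J .
\]
\end{theorem}

The separate allocations in these gain bounds meet the original targets exactly. If the targets are doubled, the first two theorems hold node by node. They then approximate the whole region of feasible loads.

\begin{corollary}\label{cor:node}
Let $C=3+\sqrt5$ for independent nodes, and $C=C_d$ for a hierarchy of depth $d$. If a code with loads $s_i$ meets the targets, there are allocations $x^1,\dots,x^k$ such that, for all $i$ and $j$,
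\[
\sum_{l=1}^km_lx^l_i\le2Cs_i,\qquad \PP[x^j(S)<1]\le2\epsilon_j .
\]
\end{corollary}

\begin{proof}
Let $\mathcal K$ be the set of vectors $\sum_jm_jx^j$ in which each $x^j$ is feasible for $Q2$ with target $\epsilon_j$. It is an upward closed polyhedron in $\mathbb R^n_+$. If $Cs\notin\mathcal K$, some $c\ge0$ strictly separates $Cs$ from $\mathcal K$. After a small increase of its entries, $c$ is positive and still separates. This gives $C\,c\cdot s<\sum_jm_j\tau(\epsilon_j)$, contradicting Theorem \ref{thm:ind} or \ref{thm:tree}. So $Cs\in\mathcal K$. Double the corresponding allocations and apply Markov's inequality to $(1-x^j(S))_+$.
\end{proof}

We do not determine the best constant in Theorem \ref{thm:ind}, or whether the dependence on $d$ in Theorem \ref{thm:tree} is necessary. The leading constant in Theorem \ref{thm:gen} is sharp for $Q2$. For $Q1$ it lies between $1$ and $3.39$.

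\subsection{Rounding the Relaxation}

The following lemma combines threshold rounding with randomized rounding, both standard for covering problems.

\begin{lemma}[Rounding]\label{lem:round}
For unit prices, any law $\mu$ and $\mu(\emptyset)\le\epsilon<1$,
\[
T^*(\epsilon)\le(2+\ln4)\,\tau(\epsilon)+1 .
\]
\end{lemma}

\begin{proof}
Let $x$ be optimal for $Q2$, with total $\tau>0$. Draw $\lceil\tau\ln4\rceil$ nodes independently, taking $i$ with probability $x_i/\tau$. Use the allocation $2x$ and add a full copy of the file on each drawn node. Fix $S$ and put $z=x(S)$. If $z\ge1/2$, recovery succeeds. Otherwise it fails with probability at most $4^{-z}\le1-z$ over the draws. The average failure probability is thus at most $\epsilon$, and some outcome of the draws is feasible for $Q1$.
\end{proof}

A code that meets the targets determines all files, so $\sum_jm_j\le\sum_is_i$. With unit prices, Lemma \ref{lem:round} therefore gives
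\begin{equation}\label{eq:round}
\sum_jm_jT^*(\epsilon_j)\le(2+\ln4)\sum_jm_j\tau(\epsilon_j)+J .
\end{equation}

\section{A Converse for Joint Codes}

We test a code against artificial failure laws on the given tree. Write $u^+$ for the parent of $u$ and $\sigma$ for the set of alive vertices. In a hierarchy we also use $\mu$ for the law of $\sigma$.

Call a positive vector $b$, indexed by the vertices, \emph{admissible} if $b_u\le b_{u^+}$ for all $u\ne\rho$. Let $Q_b$ be the law of $\sigma$ when each $p_u$ is replaced by $b_u/b_{u^+}$. The \emph{test measure} is
\[
\Lambda_b=b_\rho Q_b,\qquad\text{so that}\quad\Lambda_b(u\in\sigma)=b_u .
\]
For a measure $\Lambda$ we write $\Lambda[g]=\sum_\sigma\Lambda(\sigma)g(\sigma)$. Functions of $S$ are regarded as functions of $\sigma$. A \emph{rank function} is a nondecreasing submodular function $F$ on sets of nodes with $F(\emptyset)=0$.

\begin{lemma}[Monotonicity]\label{lem:mono}
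If $b\le b'$ are admissible and $F$ is a rank function, then
\[
\Lambda_b[F]\le\Lambda_{b'}[F]\le\sum_{i=1}^nb'_iF(\{i\}).
\]
\end{lemma}

\begin{proof}
The second inequality is subadditivity. We prove the first by induction on the height. For a single leaf $i$ we have $\Lambda_b[F]=b_iF(\{i\})$.

In general, first raise only the root weight from $b_\rho$ to $b'_\rho$. This amounts to sampling from $Q_b$ and then keeping each branch at the root independently with probability $\kappa=b_\rho/b'_\rho$. Let $S_1,\dots,S_r$ be the alive leaves in the branches before this thinning. By submodularity, a kept branch $l$ adds at least
\[
F(S_1\cup\dots\cup S_l)-F(S_1\cup\dots\cup S_{l-1})
\]
to the kept branches before it. So the expected rank after thinning is at least $\kappa F(S)$, and the integral does not decrease.

Next replace $b$ by $b'$ in one branch at a time. For the branch rooted at $u$, let $S'$ be the set of alive leaves in the other branches. Put $F_u(B)=\EE[F(B\cup S')-F(S')]$, which is a rank function on the leaves of the branch. The integral equals
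\[
b'_\rho\,\EE F(S')+\Lambda^u_b[F_u],
\]
where $\Lambda^u_b$ is the test measure of the subtree at $u$. By induction the replacement does not decrease the last term.
\end{proof}

The next proof is the telescoping argument of \cite{PET,RYH,YZ}, with Lemma \ref{lem:mono} in place of their subset entropy inequalities.

\begin{lemma}[Chain Bound]\label{lem:chain}
Let $b^1\le\dots\le b^k$ be admissible, with $b^k_i\le c_i$ at every leaf. Then every code satisfies
\[
\sum_{j=1}^km_j\Lambda_{b^j}(A_j)\le J .
\]
\end{lemma}

\begin{proof}
For $0\le j\le k$, the function $F_j(S)=H(W_S\mid U_{j+1},\dots,U_k)$ is a rank function. Since the files are independent,
\begin{align*}
F_j(S)-F_{j-1}(S)&=I(U_j;W_S\mid U_{j+1},\dots,U_k)\\
&\ge m_j\one\{S\in A_j\}.
\end{align*}
Put $b^0=b^1$. Lemma \ref{lem:mono} gives
\[
\Lambda_{b^j}[F_j]\ge m_j\Lambda_{b^j}(A_j)+\Lambda_{b^{j-1}}[F_{j-1}].
\]
Sum over $j$, and use $F_0\ge0$ and $\Lambda_{b^k}[F_k]\le\sum_ic_is_i$.
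\end{proof}

It remains to find a chain of test measures that charges each file a fixed fraction of its separate cost.

\section{Log-Odds Allocations for Independent Nodes}

In this section $\mu$ is a product law. Let $P_\theta$ be the product law with marginals $\min\{1,\theta c_i\}$. We show that any recovery family can be replaced by an allocation whose cost depends only on the threshold of the family under $P_\theta$.

We use the Neyman--Pearson argument, which also underlies log-odds voting rules \cite{NP}. If $\mu/Q\ge\gamma>0$ on a family $B$ and $\mu/Q\le\gamma$ outside it, then for every family $A$,
\begin{equation}\label{eq:np}
\mu(B)-\mu(A)\ge\gamma\,\bigl(Q(B)-Q(A)\bigr).
\end{equation}

\begin{lemma}[Replacement]\label{lem:replace}
Let $A$ be an up-set with $P_\theta(A)\le1/2$, where $\theta>0$. There is $x\ge0$ with
\[
c\cdot x\le\frac{3+\sqrt5}{2\theta},\qquad \PP[x(S)\ge1]\ge\mu(A).
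\]
\end{lemma}

\begin{proof}
Let $Q$ be the product law with marginals $a_i=\min\{p_i,\theta c_i\}$. Then $Q(A)\le1/2$. The ratio $\mu(S)/Q(S)$ is proportional to $e^{w(S)}$, where
\[
w_i=\ln\frac{p_i}{1-p_i}-\ln\frac{a_i}{1-a_i}\ge0 .
\]
The support of $w$ is $N_+=\{i:p_i>\theta c_i\}$. Let $t\ge0$ be the largest number with $Q(w(S)\ge t)\ge1/2$. Then $Q(w(S)\le t)>1/2$.

\emph{Case $t>0$.} Set $x_i=\min\{1,w_i/t\}$. This allocation succeeds on $B=\{w(S)\ge t\}$, and $\mu(B)\ge\mu(A)$ by \eqref{eq:np}. Under $Q$, the variable $x(S)$ has mean $\nu=\theta\,c\cdot x$ and variance at most $\nu$. It is at most $1$ with probability greater than $1/2$. By Cantelli's inequality, either $\nu\le1$ or $(\nu-1)^2\le\nu$. Hence $\nu\le(3+\sqrt5)/2$.

\emph{Case $t=0$.} Now
\[
\tfrac12<\prod_{i\in N_+}(1-\theta c_i)\le e^{-\theta c(N_+)},
\]
so $c(N_+)<(\ln2)/\theta$. Let $E=\{i:\theta c_i\ge1\}$, which is disjoint from $N_+$, and let $A'=\{S:S\cup E\in A\}$. This up-set contains $A$, ignores the nodes in $E$, and has $P_\theta(A')=P_\theta(A)\le1/2$. In particular $\emptyset\notin A'$. From here on we work only with the nodes outside $E$.

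If their total price is below $(\ln4)/\theta$, put a full copy on each of them. This succeeds on all of $A'$.

Otherwise, order them by decreasing $p_i/c_i$. Put a full copy on each node of the shortest prefix $N$ with $c(N)\ge(\ln4)/\theta$. The cost is at most $(1+\ln4)/\theta$, which is within the claimed bound. The allocation succeeds on $B=\{S\cap N\ne\emptyset\}$.

Let $\theta'=p_i/c_i$ for the last node $i$ of $N$. That node is outside $N_+$, so $\theta'\le\theta$. Let $Q'$ be the product law with marginals $\min\{p_i,\theta'c_i\}$. These equal $\theta'c_i$ on $N$ and $p_i$ outside $N$. Thus $\mu/Q'$ takes its minimum value everywhere outside $B$, and
\[
Q'(B)\ge1-e^{-\theta'c(N)}\ge1-4^{-\theta'/\theta}.
\]
To bound $Q'(A')$ we take a union of independent samples, as in \cite{BT}. Let $r=\lfloor\theta/\theta'\rfloor\ge\theta/(2\theta')$. The union of $r$ samples from $Q'$ is stochastically dominated by $P_\theta$. Therefore $(1-Q'(A'))^r\ge1/2$, and
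\[
Q'(A')\le1-2^{-1/r}\le1-4^{-\theta'/\theta}\le Q'(B).
\]
By \eqref{eq:np}, $\mu(B)\ge\mu(A')\ge\mu(A)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:ind}]
Each $A_j$ contains $[n]$ and excludes $\emptyset$. So there is $\theta_j>0$ with $P_{\theta_j}(A_j)=1/2$. Number the files so that $\theta_1\ge\dots\ge\theta_k$, and put
\[
b^j_\rho=1/\theta_j,\qquad b^j_i=\min\{c_i,1/\theta_j\}.
\]
These vectors form a chain, and $\Lambda_{b^j}=P_{\theta_j}/\theta_j$. Lemma \ref{lem:chain} gives $\sum_jm_j/(2\theta_j)\le J$. Lemma \ref{lem:replace} gives $T^*(\epsilon_j)\le(3+\sqrt5)/(2\theta_j)$.
\end{proof}

\section{Chernoff Relaxation on a Hierarchy}

The argument above relies on concentration of $x(S)$. On a hierarchy this can fail, because a single rack that is rarely alive under the test measure may carry most of the mean. We repair this by requiring every internal vertex to be alive with a weight proportional to the cost allocated beneath it. The requirement and the allocation are then found together as a fixed point.

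\subsection{A Relaxation with Floors}

Let $\cV$ be the set of internal vertices, including the root. Given $\beta>0$ and \emph{floors} $f_v\ge0$ for $v\in\cV$, consider the following problem over nonnegative measures on the states $\sigma$:
\[
\begin{aligned}
R(\beta,f):\quad&\text{minimize}&&\sum_\sigma\Lambda(\sigma)\ln\frac{\beta\Lambda(\sigma)}{e\,\mu(\sigma)}\\
&\text{subject to}&&\Lambda(i\in\sigma)\le c_i,\quad i\in[n],\\
&&&\Lambda(v\in\sigma)\ge f_v,\quad v\in\cV .
\end{aligned}
\]
Without floors, its Lagrange dual is to minimize $\beta^{-1}\EE e^{-w(S)}+c\cdot w$ over $w\ge0$. This is a Lagrangian form of the Chernoff relaxation of \cite{NCD}.

\begin{lemma}[Optimality Conditions]\label{lem:kkt}
Problem $R(\beta,f)$ has a unique solution. It is a test measure $\Lambda_b$, with the following properties.
\begin{enumerate}
\item There are $w_i\ge0$ and $o_v\ge0$ such that
\[
L(\sigma):=\ln\frac{\mu(\sigma)}{\beta\Lambda_b(\sigma)}=w(S)-o(\sigma),
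\]
where $o(\sigma)=\sum_{v\in\sigma\cap\cV}o_v$. If $w_i>0$ then $b_i=c_i$. If $o_v>0$ then $b_v=f_v$.
\item For fixed $\beta$, the vectors $w$ and $o$ are continuous functions of $f$.
\item If $\beta'\le\beta$ and $f'\ge f$, the solution $\Lambda_{b'}$ of $R(\beta',f')$ has $b'\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is strictly convex and coercive. There is a strictly positive feasible measure: give the state $\sigma=\cV$ a large mass and every other state a tiny one. So a unique solution $\Lambda$ exists. It is strictly positive, because $z\ln z$ has slope $-\infty$ at zero.

The KKT conditions give $\Lambda=\beta^{-1}\mu\,e^{o(\sigma)-w(S)}$, with complementary slackness. Thus $\Lambda$ is obtained from $\mu$ by multiplying by one factor for each alive vertex. Given that a vertex is alive, its branches therefore remain independent of each other and of the rest of the state. Hence $\Lambda=\Lambda_b$ with $b_u=\Lambda(u\in\sigma)$, and $0<b_u<b_{u^+}$. This proves the first property.

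After a small change of $f$, feasibility is restored by adding a small mass to the state $\cV$. With coercivity and uniqueness, the maximum theorem shows that $\Lambda$ is continuous in $f$. We have $o_\rho=-L(\{\rho\})$. Every other multiplier is a difference of the values of $L$ at two states that differ in one vertex. This proves the second property.

For the third we use Topkis's lattice argument \cite{Topkis}. By the chain rule for relative entropy, the objective at $\Lambda_b$ is
\[
G_\beta(b)=b_\rho\ln\frac{\beta b_\rho}{e}+\sum_{u\ne\rho}b_{u^+}D\Bigl(\frac{b_u}{b_{u^+}}\Big\|\,p_u\Bigr),
\]
where $D$ is binary relative entropy in nats. On $0<z<y$, the function $yD(z/y\|p)$ has mixed derivative $-1/(y-z)<0$. So $G_\beta$ is submodular. Also $G_{\beta'}(b)=G_\beta(b)-b_\rho\ln(\beta/\beta')$. Together these give
\[
G_\beta(b\wedge b')+G_{\beta'}(b\vee b')\le G_\beta(b)+G_{\beta'}(b').
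\]
The vector $b\wedge b'$ is feasible for $R(\beta,f)$, and $b\vee b'$ is feasible for $R(\beta',f')$. Both must be optimal, so $b\wedge b'=b$ by uniqueness.
\end{proof}

\subsection{The Choice of Floors}

For $z\in\mathbb R_+^n$ and $v\in\cV$, let $c_v(z)$ be the sum of $c_iz_i$ over the leaves below $v$. Define
\[
f_v(z)=\frac{c_v(z)}{K\,3^{\mathrm{depth}(v)}},\qquad K=3\cdot2^d,\qquad C_0=6\cdot24^d .
\]
We also need the value function of the relaxation $Q2$,
\[
\Phi(T)=\max\{\EE\min\{1,x(S)\}:\ x\ge0,\ c\cdot x\le T\}.
\]
It is continuous, nondecreasing and concave, and $\tau(\epsilon)$ is the least $T$ with $\Phi(T)\ge1-\epsilon$. In the next lemma, $y$ will record the allocations made for less demanding targets.

\begin{lemma}[Fixed Point]\label{lem:fixed}
Let $\beta,\eta>0$ and $y\in\mathbb R^n_+$. There is $x\in[0,1]^n$ for which the solution $\Lambda$ of $R(\beta,f(x+y))$ has the following property. With $X=c\cdot x$ and $Y=c\cdot y$, every function $g$ with values in $[0,1]$ satisfies
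\begin{equation}\label{eq:key}
\EE_\mu g-\beta\Lambda[g]\le\Phi(X)-\frac{\beta(X-2Y)}{C_0}+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Given $x\in[0,1]^n$, solve $R(\beta,f(x+y))$. Let $t_i$ be the sum of $o_v$ over the ancestors of leaf $i$. The map
\[
x\longmapsto\Bigl(\min\Bigl\{1,\frac{w_i}{t_i+\eta}\Bigr\}\Bigr)_{i\in[n]}
\]
is continuous by Lemma \ref{lem:kkt}. By Brouwer's theorem it has a fixed point $x$. Write $\Lambda=\Lambda_b$ for the corresponding solution and $Z=x(S)$. Since $x_i>0$ implies $w_i>0$, we have $b_ix_i=c_ix_i$ for every $i$.

\emph{Step 1: $L\ge\eta$ implies $Z\ge1$.} Every $i\in S$ has $t_i\le o(\sigma)$. So either some $i\in S$ has $x_i=1$, or
\[
Z\ge\frac{w(S)}{o(\sigma)+\eta}\ge1 .
\]

\emph{Step 2: the second moment.} Condition $Q_b$ on leaf $i$ being alive. Another leaf $l$, whose lowest common ancestor with $i$ is $v$, is then alive with probability $b_l/b_v$. The conditional mean of $Z$ is therefore at most
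\[
1+\sum_{v\text{ above }i}\frac{c_v(x)}{b_v}\le1+K\sum_{r=0}^{d-1}3^r\le\Gamma,\qquad\Gamma=\tfrac32\,6^d,
\]
where we used $b_v\ge f_v(x)$. Multiplying by $b_ix_i$ and summing over $i$ gives
\begin{equation}\label{eq:second}
\Lambda[Z^2]\le\Gamma X .
\end{equation}

\emph{Step 3: the first moment on $\{L\ge0\}$.} Call $v\in\cV$ \emph{binding} if $o_v>0$. A binding vertex has $b_v=f_v(x+y)$. Vertices at the same depth have disjoint sets of leaves, and $\sum_{r\ge1}3^{-r}=1/2$. Hence, for every $v\in\cV$,
\begin{equation}\label{eq:rare}
\sum_{\substack{u\text{ binding}\\ u\text{ strictly below }v}}b_u\le\frac{f_v(x+y)}2\le\frac{b_v}2 .
\end{equation}
In the same way,
\begin{equation}\label{eq:total}
\sum_{u\text{ binding}}b_u\le\frac{3(X+Y)}{2K}=\frac{X+Y}{2^{d+1}} .
\end{equation}

Let $E_i$ be the event that leaf $i$ is alive and every alive binding vertex is an ancestor of $i$. Condition on $i$ being alive, and let $v$ be an ancestor of $i$. By \eqref{eq:rare}, the branches at $v$ that do not lead to $i$ contain an alive binding vertex with probability at most $1/2$. These events are independent for the at most $d$ ancestors. So $\Lambda(E_i)\ge2^{-d}b_i$. The variable $Z'=\sum_ix_i\one_{E_i}$ thus satisfies $Z'\le Z$ and $\Lambda[Z']\ge2^{-d}X$.

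Suppose that $L(\sigma)<0$, that is, $w(S)<o(\sigma)$. Then some binding vertex is alive. On $E_i$ we have $t_i=o(\sigma)$, so $Z'\le w(S)/o(\sigma)<1$. Therefore $\Lambda[Z'\one\{L<0\}]$ is at most the sum in \eqref{eq:total}. Subtracting,
\begin{equation}\label{eq:first}
\Lambda[Z\one\{L\ge0\}]\ge2^{-d-1}(X-Y).
\end{equation}

\emph{Step 4: comparison with $g$.} Let $\psi=\min\{1,Z\}\one\{L\ge0\}$. For $0<\alpha\le1$ and $z\ge0$ we have $\min\{1,z\}\ge\alpha z-\alpha^2z^2/4$. Take $\alpha=2^{-d}/\Gamma$. By \eqref{eq:second} and \eqref{eq:first},
\[
\Lambda[\psi]\ge\alpha2^{-d-1}(X-Y)-\frac{\alpha^2\Gamma X}4=\frac{X-2Y}{C_0}.
\]
Now consider the sum
\[
\sum_\sigma\bigl(\mu(\sigma)-\beta\Lambda(\sigma)\bigr)\bigl(g(\sigma)-\psi(\sigma)\bigr).
\]
Terms with $L<0$ are nonpositive, since $\psi=0$ there. Terms with $L\ge\eta$ are nonpositive, since $\psi=1$ there by Step 1. Each remaining term is at most $(1-e^{-\eta})\mu(\sigma)$. So the sum is at most $\eta$. Together with $\EE_\mu\psi\le\Phi(X)$, this proves \eqref{eq:key}.
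\end{proof}

\subsection{A Chain of Test Measures}

\begin{lemma}[One Level]\label{lem:level}
Let $T>0$, and suppose that the right derivative $\varphi$ of $\Phi$ at $T$ is positive. Let $y\ge0$ satisfy $c\cdot y\le T/16$. Then there is $y'\ge y$ with $c\cdot y'\le2C_0T$ such that the solution $\Lambda$ of $R(2C_0\varphi,f(y'))$ satisfies
\[
\Lambda[g]\ge\frac{T}{4C_0}
\]
for every $g$ with values in $[0,1]$ and $\EE_\mu g\ge\Phi(T)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:fixed} with $\beta=2C_0\varphi$ and $\eta=\varphi T/4$, and put $y'=x+y$. By concavity, $\Phi(X)\le\Phi(T)+\varphi(X-T)$. If $\EE_\mu g\ge\Phi(T)$, then \eqref{eq:key}, divided by $\varphi$, gives
\begin{equation}\label{eq:level}
2C_0\Lambda[g]\ge T+X-4Y-\frac T4\ge X+\frac T2 .
\end{equation}
This proves the bound on $\Lambda[g]$.

To bound the cost, let $x^*$ attain $\Phi(T)$ and take $g=\min\{1,x^*(S)\}$. The leaf constraints give $\Lambda[g]\le c\cdot x^*\le T$. Now \eqref{eq:level} gives $X\le2C_0T-T/2$, so $X+Y\le2C_0T$.
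\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Put $\tau_j=\tau(\epsilon_j)$, which is positive and finite. Choose $0<T_0<\min_j\tau_j$. Let $T_\ell=(32C_0)^\ell T_0$, and consider the levels $\ell\ge0$ with $T_\ell<\max_j\tau_j$. At each of them $\Phi$ is below its maximum, so its right derivative $\varphi_\ell$ is positive.

Start with $y^0=0$. Apply Lemma \ref{lem:level} to $T_\ell$ and $y^\ell$, obtaining $y^{\ell+1}$ and a test measure $\Lambda^\ell$. The process can continue because
\[
c\cdot y^{\ell+1}\le2C_0T_\ell=T_{\ell+1}/16 .
\]
The floors $f(y^{\ell+1})$ are nondecreasing in $\ell$, and $\varphi_\ell$ is nonincreasing. By the third part of Lemma \ref{lem:kkt}, the weight vectors of the $\Lambda^\ell$ form a chain.

Assign file $j$ to the largest $\ell$ with $T_\ell<\tau_j$. Then $\mu(A_j)\ge1-\epsilon_j>\Phi(T_\ell)$. Applying Lemma \ref{lem:level} to the indicator of $A_j$ gives
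\[
\Lambda^\ell(A_j)\ge\frac{T_\ell}{4C_0}\ge\frac{\tau_j}{128\,C_0^2}.
\]
Number the files in order of their levels and apply Lemma \ref{lem:chain}. Since $128\,C_0^2=C_d$, we obtain $\sum_jm_j\tau_j\le C_dJ$. The bound on the gain follows from \eqref{eq:round}.
\end{proof}

\section{General Failure Laws and Explicit Codes}

In this section all prices are unit. We first bound the gain for an arbitrary law, and then construct the codes claimed in Theorems \ref{thm:ind} and \ref{thm:gen}.

\subsection{The Logarithmic Upper Bound}

Number the files so that $\epsilon_1\le\dots\le\epsilon_k$, and put $\bar m_j=m_1+\dots+m_j$. Among the first $j$ files, those recovered from $S$ have total size at most $\min\{\bar m_j,s(S)\}$. Taking expectations,
\[
\EE\min\{1,s(S)/\bar m_j\}\ge1-\epsilon_j .
\]
So $s/\bar m_j$ is feasible for $Q2$ with target $\epsilon_j$. A full copy on every node is also feasible. Hence $\tau(\epsilon_j)\le\min\{n,J/\bar m_j\}$. Since $\bar m_k\le J$,
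\[
\sum_jm_j\tau(\epsilon_j)\le\int_0^J\min\{n,J/z\}\,dz=(1+\ln n)J .
\]
With \eqref{eq:round}, this proves the upper bounds in Theorem \ref{thm:gen}.

\subsection{A Gain of Two on Identical Nodes}

Take $n=k+1$ independent nodes with $p=1/n^2$. Store each of $k$ one-bit files on its own node, and their parity on the last node. Every file is recovered with probability $p+(1-p)p^k>p$. Let $\epsilon$ be the complementary probability.

Consider an allocation of total size less than $2$. If some $x_i\ge1$, the other nodes hold less than one unit in total, and the recovery probability is $p$. Otherwise two survivors are needed, and the recovery probability is at most $\binom n2p^2<p$. Thus $T^*(\epsilon)\ge2$, and the gain is at least $2k/(k+1)$. This completes the proof of Theorem \ref{thm:ind}.

\subsection{A Logarithmic Gain on Overlapping Domains}

The construction reads coefficients of a Boolean polynomial from its values on subcubes. This idea goes back to Reed \cite{Reed}. The resulting supply of disjoint recovery sets is familiar from locally decodable codes \cite{KT}.

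\emph{The code.} Let $h=\lfloor\log_2n\rfloor$ be large, and label $2^h$ of the nodes by the points of $\{0,1\}^h$. The other nodes store nothing. Put
\[
r=\lceil2\log_2h\rceil,\quad \Delta=\lceil3\log_2h\rceil,\quad h'=h-2r\Delta .
\]
There are $k=h(h'+1)\le h^2$ files, so we can give them distinct labels of $r$ bits.

File $j$ receives a set $I_j\subseteq[h]$ of coordinates. Reserve $r$ pairs of blocks of $\Delta$ coordinates each. The set $I_j$ contains one block from each pair, as specified by the label of $j$. It also contains the first $e_j$ of the $h'$ unreserved coordinates, where each value $e_j\in\{0,\dots,h'\}$ is used by exactly $h$ files. Then $|I_j\setminus I_l|\ge\Delta$ for $l\ne j$.

Number the files in order of nondecreasing $e_j$. Put $v_j=2^{|I_j|}$ and $V_j=v_1+\dots+v_j$, and let
\[
\cM_j=\{M\subseteq I_j:\ M\not\subseteq I_l\text{ for all }l\ne j\}.
\]
File $j$ consists of independent uniform bits $U_{j,M}$, one for each $M\in\cM_j$. Its size is
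\[
m_j\ge(1-k2^{-\Delta})v_j\ge(1-1/h)v_j .
\]
Node $z\in\{0,1\}^h$ stores the bit
\[
W_z=\sum_{j=1}^k\sum_{M\in\cM_j}U_{j,M}\prod_{a\in M}z_a\pmod2 ,
\]
so $J\le2^h$.

Fix the coordinates outside $I_j$ arbitrarily. The bits stored on this subcube determine the restricted multilinear polynomial. A monomial of a file $l\ne j$ restricts either to zero or to a monomial contained in $I_l$, which is not in $\cM_j$. The coefficients indexed by $\cM_j$ are therefore the bits of file $j$. So file $j$ is recovered from every subcube with free coordinates $I_j$.

\emph{The failure law.} Let $B_{j,z}$ be the union of the subcubes through $z$ with free coordinates $I_1,\dots,I_j$. Files $1,\dots,j$ are all recovered from $B_{j,z}$. For fixed $j$, every node lies in $B_{j,z}$ for at most $V_j$ values of $z$.

For each pair $(j,z)$, the complement of $B_{j,z}$ is a domain of type $j$. It fails with probability $\pi_j/2^h$, where
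\[
\pi_j=h^{-(2k+1-j)} .
\]
There are no other domains. File $j$ is lost only if a domain of smaller type fails, or if at least two domains fail. This has probability at most
\[
\sum_{l<j}\pi_l+\frac12\Bigl(\sum_l\pi_l\Bigr)^2\le\frac{2\pi_j}h+2h^{-2k-2}\le\frac{3\pi_j}h .
\]
So the code meets the targets $\epsilon_j=3\pi_j/h$.

\emph{The separate cost.} The domain $(j,z)$ is the only one to fail with probability at least $\pi_j/2^{h+1}$. If $x$ is feasible for $Q2$ with target $\epsilon_j$, then
\[
\frac{3\pi_j}h\ge\frac{\pi_j}{2^{h+1}}\sum_z\bigl(1-x(B_{j,z})\bigr)_+\ge\frac{\pi_j}2\Bigl(1-\frac{V_j\,x([n])}{2^h}\Bigr).
\]
Hence $\tau(\epsilon_j)\ge(1-6/h)2^h/V_j$, and
\[
\frac1J\sum_jm_j\tau(\epsilon_j)\ge\Bigl(1-\frac7h\Bigr)\sum_j\frac{v_j}{V_j}.
\]
For $j>h$, the $h$ files $l$ with $e_l=e_j-1$ give $V_{j-1}\ge hv_j/2$. Therefore
\[
\ln\frac{V_j}{V_{j-1}}\le\frac{v_j}{V_{j-1}}\le\Bigl(1+\frac2h\Bigr)\frac{v_j}{V_j}.
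\]
Summing over $j>h$ and using $V_k/V_h\ge2^{h'}$, we obtain
\[
\frac1J\sum_jm_j\tau(\epsilon_j)\ge\frac{1-7/h}{1+2/h}\,h'\ln2=\ln n-O((\ln\ln n)^2).
\]
This completes the proof of Theorem \ref{thm:gen}.

\end{document}
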